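# No Smaller Exponent for k-Centers: The Constant 2 Is Asymptotically Optimal under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

The core-sets of size $\lceil 2/\epsilon\rceil$ of Bădoiu and Clarkson give a $(1+\epsilon)$-approximation for Euclidean $k$-center, in any dimension, in time $k^{(2+\epsilon)k/\epsilon}$ times a polynomial. Core-sets of half that size exist, so one might hope to halve the exponent. This paper shows that, under the Strong Exponential Time Hypothesis (SETH), the constant 2 is asymptotically optimal. For every $\delta>0$, time $k^{(2-\delta)k/\epsilon}$ times a polynomial is impossible for each sufficiently large fixed $k$, and also for each sufficiently small fixed $\epsilon$. This holds even if only the radius is to be estimated, and even for $n$ points in $O(\epsilon^{-2}\log n)$ dimensions. The reduction makes almost every center take almost $2/\epsilon$ steps, each carrying almost $\log_2 k$ bits. List-recoverable codes keep an approximate solution from taking the steps only in part.

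## 1 Introduction

For a set $P$ of $n$ points in $\mathbb R^d$, let $\mathrm{opt}_k(P)$ be the least radius for which $k$ balls, centered anywhere, cover $P$. Bădoiu, Har-Peled and Indyk [BHI] showed how to approximate this radius within $1+\epsilon$ in time polynomial in $n$ and $d$, for fixed $k$ and $\epsilon$. Their method grows a core-set for each cluster, and guesses the cluster of each new point. Bădoiu and Clarkson [BC1] proved that a core-set grown in this way needs only about $2/\epsilon$ points, so there are about $k^{2k/\epsilon}$ sequences of guesses. They stressed that the constant matters because it ends up in the exponent. They later found that the optimal core-set size is $\lceil1/\epsilon\rceil$ [BC2].

Here we show that the first constant is the one that governs the complexity of $k$-center. Recall that SETH [IP] asserts that for each $\delta>0$ there is an $\omega$ such that satisfiability of $\omega$-CNF formulas with $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$. Under SETH, for each $\delta>0$, we rule out time $k^{(2-\delta)k/\epsilon}$ times a polynomial in the input length. We may fix any large enough $k$ and let $\epsilon\to0$, or fix any small enough $\epsilon$ and let $k\to\infty$. The bound applies to all algorithms, whether or not they use core-sets.

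Earlier lower bounds for this problem do not determine the constant in an exponent. Megiddo [M] proved that 2-center is NP-hard in unbounded dimension, and Cabello *et al.* [CGK+] proved it W[1]-hard with respect to the dimension. Bandyapadhyay *et al.* [BFM] gave running-time lower bounds for a fixed approximation ratio, for planar $k$-center and for $k$-supplier. In fixed dimension, Blank *et al.* [BBC+] exclude approximation schemes with time $(k/\epsilon)^{o(k^{1-1/d})}n^{O(1)}$ under the Exponential Time Hypothesis (ETH), following work on the discrete problem [CS]. The closest results in high dimension concern $k$-means and $k$-median. For these, Karthik and Minzer [KM], building on [CKSS], exclude time $2^{(k/\epsilon)^{1-\beta}}\mathrm{poly}(n,d)$ for every $\beta\in(0,1)$, under a weak form of ETH and for $k$ somewhat larger than $1/\epsilon$.

As in [M], our points act as clauses. As in [CKSS, KM], extra coordinates say which clusters may take a point. The new difficulty is that a sharp constant leaves almost no margin. Each step of a center is only slightly longer than the error that the approximation allows. An approximate solution may therefore take a tiny fraction of the step, too little to detect directly, and many centers may do so at once.

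We handle this by having a set of centers step along the same direction, where the set is a word of a list-recoverable code. Unless too many centers move, only a few codewords fit inside the set of those that do. A helper center can then be forced to record one of these codewords at a much larger scale. The records are used to force the steps to nearly full length, and this reduces the allowed error enough for the next step to be forced in turn.

In the next section we recall the upper bound, and show that $k$-center instances can express disjunctions of linear inequalities. Section 3 collects three combinatorial constructions. Section 4 gives the reduction, and Section 5 derives the lower bound.

## 2 Linear tests for k-centers

Logarithms are to base 2, and $k\ge 2$. Input points are rational, and "poly" denotes a polynomial in the input length. An algorithm *approximates $k$-center within $1+\epsilon$* if it reports a value between $\mathrm{opt}_k(P)$ and $(1+\epsilon)\mathrm{opt}_k(P)$, or the square of such a value.

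The following is established in the proof of Theorem 2.1 of [BC1].

LEMMA 2.1. *Let $p_0,\dots,p_i$ lie in a ball of radius $R$. If each $p_j$ with $j\ge1$ is farther than $(1+\epsilon)R$ from the center of the smallest ball containing $p_0,\dots,p_{j-1}$, then $i\le2/\epsilon$.*

The algorithm of [BHI, BC1] keeps $k$ sets, initially empty. It takes the point farthest from the centers of their smallest balls, and tries adding it to each set in turn. By the lemma, the branch that agrees with an optimal clustering reaches a $(1+\epsilon)$-approximation within depth $k(2/\epsilon+1)$. Returning the best solution seen up to that depth takes time $k^{(2+\epsilon)k/\epsilon}\,\mathrm{poly}$.

For the lower bound, fix $\eta\le1/100$ with $1/\eta$ a positive integer. Divide $[k]$ into two classes, *workers* and *helpers*, and let $E$ be a Euclidean space. A *test* consists of a unit vector $x\in E$ and thresholds $\theta_a\in\mathbb R\cup\{\infty\}$ for $a\in[k]$. It is *$\Lambda$-simple* if

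- every finite threshold has $|\theta_a|\le\Lambda\epsilon$, and
- apart from at most $\Lambda$ indices, $\theta_a$ depends only on the class of $a$.

Given a *budget* $S\ge0$, define the *slack* of $u\in E$ by
$$\sigma(u)=(1+\eta)\left(\epsilon+\tfrac12\max\{0,\,S-\|u\|^2\}\right).$$
Vectors $u_1,\dots,u_k$ *pass* the test if $\langle x,u_a\rangle\ge\theta_a$ for some $a$. They *nearly pass* it if $\langle x,u_a\rangle\ge\theta_a-\sigma(u_a)$ for some $a$. The numbers in our tests are formed from rationals and square roots, and can be approximated efficiently.

LEMMA 2.2. *Let $\epsilon$ be small enough in terms of $\eta$ and $\Lambda$, and let $S\le\Lambda\epsilon$. From a list of $\Lambda$-simple tests one can compute a rational point set $P$ and a rational $R$, in time polynomial in $k$, $1/\epsilon$ and the size of the list, such that:*

*(i) if some vectors with $\|u_a\|^2\le S$ for all $a$ pass every test, then $\mathrm{opt}_k(P)\le R$;*

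*(ii) if $\mathrm{opt}_k(P)\le(1+\epsilon)R$, then some vectors nearly pass every test.*

*Proof.* Put
$$\alpha=\frac{\eta}{10},\quad \beta=\frac{\alpha^2}{4\Lambda+4},\quad J=\lceil(32/\beta)^2\rceil,\quad \rho=1+3\alpha^2,\quad \gamma=(1+\alpha)\epsilon .$$
We build a real point set such that the hypothesis of (i) gives a cover of squared radius $\rho$, and any cover of squared radius $\rho+2\gamma$ gives the conclusion of (ii). This suffices. Move each point by at most $\epsilon^2$ to a rational point, and choose a rational $R\in[\sqrt\rho+\epsilon^2,\sqrt\rho+2\epsilon^2]$. Since $\rho<1+\alpha$, we have
$$((1+\epsilon)R+\epsilon^2)^2=\rho+2\rho\epsilon+O(\epsilon^2)\le\rho+2\gamma .$$

*The points.* Work in $E\oplus\mathbb R^{k+2}\oplus\mathbb R^{kJ+1}$. The second summand has a coordinate for each index and for each class. The third has orthonormal basis $f_0,\dots,f_{kJ}$. The *anchor* $o_a$ has entry $\alpha$ in the coordinates of $a$ and of its class, and is zero elsewhere. Thus $\|o_a\|^2=2\alpha^2$, and $\|o_a-o_b\|^2\ge2\alpha^2$ for $a\ne b$. Let $\rho'=\sqrt{\rho-S}\in[1,2]$. For every $a$, include in $P$ the *locators* $o_a+\rho'f_j$, for $1\le j\le kJ$.

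Consider a test $(x,\theta)$. Set $\tau_a=\theta_a-S/2$ if $\theta_a$ is finite, and $\tau_a=\beta$ otherwise. For small $\epsilon$ we have $|\tau_a|\le\beta$. Choose $z\in\mathbb R^{k+2}$ with $\langle z,o_a\rangle=-\tau_a$ for all $a$, using the two class coordinates for the common values and at most $\Lambda$ other coordinates for the exceptions. Then $\|z\|^2\le(2+4\Lambda)\beta^2/\alpha^2\le\alpha^2$. Put
$$v=z+\sqrt{\alpha^2-\|z\|^2}\,f_0,\qquad y_a=v-o_a,\qquad \lambda_a=\rho'/\|y_a\| .$$
We have $\|y_a\|^2=3\alpha^2+2\tau_a\in[2\alpha^2,4\alpha^2]$, so $\lambda_a\ge1/(2\alpha)$. Include in $P$ the *test point* $p=x+v$, and for every $a$ the *guard* $o_a-\lambda_ay_a$. Note that
$$\|p-o_a\|^2=\rho+2\tau_a. \tag{2.1}$$

*Proof of (i).* Use the centers $o_a+u_a$. A locator or guard of $a$ differs from $o_a$ by a vector of length $\rho'$ orthogonal to $E$. Its squared distance from the center is therefore $\rho-S+\|u_a\|^2\le\rho$. If index $a$ passes a test, then by (2.1),
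$$\|p-o_a-u_a\|^2=\rho+2\theta_a-S-2\langle x,u_a\rangle+\|u_a\|^2\le\rho .$$

*Proof of (ii).* Take a cover by $k$ balls of squared radius $\rho+2\gamma$. For each $a$, some ball contains $J$ locators of $a$. Write its center as $o_a+\Delta_a$. Averaging the $J$ squared distances gives
$$\|\Delta_a\|^2\le S+2\gamma+4\|\Delta_a\|/\sqrt J .$$
Hence $\|\Delta_a\|\le4/\sqrt J+\sqrt{S+2\gamma}\le\beta/4$. The anchors are more than $\beta/2$ apart, so these $k$ balls are distinct and form the whole cover.

Moreover, $(\sqrt{\rho+2\beta}-\beta/4)^2\ge\rho+\beta>\rho+2\gamma$. So ball $b$ contains no point whose squared distance from $o_b$ is at least $\rho+2\beta$. By (2.1), each test point $p$ lies in a ball $a$ with $\theta_a$ finite.

The guard of $a$ for this test also lies in ball $a$. Indeed, for $b\ne a$,
$$\langle o_a-o_b,y_a\rangle=\tau_b-\tau_a-\tfrac12\|o_a-o_b\|^2\le2\beta-\alpha^2<0,$$
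so the guard has squared distance at least $\rho-S+2\alpha^2\ge\rho+2\beta$ from $o_b$.

Let $\mu=\gamma+(S-\|\Delta_a\|^2)/2$. Expanding the squared distances of $p$ and of the guard from $o_a+\Delta_a$, we get
$$\langle x+y_a,\Delta_a\rangle\ge\theta_a-\mu,\qquad \lambda_a\langle y_a,\Delta_a\rangle\le\mu .$$
Let $u_a$ be the projection of $\Delta_a$ on $E$. Then $\langle x,u_a\rangle\ge\theta_a-(1+1/\lambda_a)\mu$. Finally $(1+1/\lambda_a)\mu\le\sigma(u_a)$, because $\|u_a\|\le\|\Delta_a\|$ and $(1+2\alpha)(1+\alpha)\le1+\eta$. ∎

The slack falls as a center moves away from its anchor. We now choose step lengths that stay just above it, and this is where the constant 2 enters. The *stages* are the integers $i$ with $\lceil\eta/\epsilon\rceil\le i\le I$, where $I=\lfloor(2-20\eta)/\epsilon\rfloor$. Let $m$ be the number of stages. From now on, set
$$c=1-4\eta,\qquad K_i=\frac{2c}{i},\qquad S=\sum_iK_i^2,\qquad U=\frac{3\epsilon}{\eta},$$
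with sums running over stages.

LEMMA 2.3. *For $\epsilon$ small enough in terms of $\eta$, we have $(2-22\eta)/\epsilon\le m\le2/\epsilon$, $\ \epsilon\le K_i\le U$, $\ \epsilon\le S\le4\epsilon/\eta$, and $\sigma(u)\le U$ for all $u$. Moreover,*
$$\|u\|^2\ge\sum_{j<i}K_j^2-2\eta\epsilon\quad\Longrightarrow\quad\sigma(u)\le(1-3\eta)K_i. \tag{2.2}$$

*Proof.* The bounds on $m$ and $K_i$ are immediate. We have $\epsilon\le m\epsilon^2\le S\le4c^2/(\eta/\epsilon-1)\le4\epsilon/\eta$. Hence $\sigma(u)\le(1+\eta)(\epsilon+2\epsilon/\eta)\le U$.

For (2.2), note that $K_i^2/2\le\eta\epsilon$ and $2c^2/I\ge\epsilon(1-8\eta)/(1-10\eta)\ge(1+2\eta)\epsilon$. Therefore
$$\frac12\sum_{j\ge i}K_j^2\le\frac{K_i^2}2+2c^2\Big(\frac1i-\frac1I\Big)\le cK_i-(1+\eta)\epsilon .$$
Under the hypothesis of (2.2), this gives $\sigma(u)\le(1+\eta)cK_i\le(1-3\eta)K_i$. ∎

## 3 Codes for the reduction

We need a list-recoverable code (see [GI]), a system of short checks that corrects erasures (as in [SS, LMSS]), and a covering family of shifts (similar to the perfect hash families of [NSS]). The arguments are standard. We give them because the dependence among the parameters matters. In particular, the list size $\ell$ below does not depend on the length $B$.

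LEMMA 3.1. *Fix positive integers $L$ and $B$, and let $\ell=L/\eta$. For large $q$ and $M\le q^{(1-\eta)B}$, one can compute in time $q^{O(1)}$ words $\chi(s)\in\mathbb Z_q^B$, for $s\in\mathbb Z_M$, with the following property. If $A\subseteq[B]\times\mathbb Z_q$ and $|A|\le LB$, then at most $\ell$ values $s$ have $(j,\chi_j(s))\in A$ for all $j\in[B]$.*

*Proof.* It is enough to consider $|A|=LB$. Choose all symbols independently and uniformly. The expected number of ways to choose $A$ and $\ell+1$ values whose words lie in $A$ is at most
$$(Bq)^{LB}M^{\ell+1}(LB/q)^{B(\ell+1)}=O\big(q^{LB-\eta B(\ell+1)}\big)=O(q^{-\eta B}),$$
which is less than 1 for large $q$. There are $q^{O(1)}$ events, each involving a bounded number of symbols. The method of conditional expectations therefore finds the words in polynomial time. ∎

LEMMA 3.2. *Let $\xi=\eta^2/15000$. For large $q$, one can compute in time $q^{O(q)}$ a family of at most $\eta q$ subsets of $\mathbb Z_q$, called checks, each of size at most $5/\eta$, such that every nonempty $X\subseteq\mathbb Z_q$ with $|X|\le\xi q$ meets some check in exactly one element.*

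*Proof.* Let $D=5/\eta$. Take four independent random orderings of $\mathbb Z_q$, and cut each into consecutive blocks of size $D$, the last possibly shorter. This gives $4\lceil q/D\rceil\le\eta q$ checks.

Fix $X$ of size $j\le\xi q$, and reveal the positions of its elements in one ordering, one at a time. If no block meets $X$ exactly once, then at least $j/2$ elements land in a block that holds an earlier element. Each does so with conditional probability at most $2jD/q<1$. So this ordering fails for $X$ with probability at most $2^j(2jD/q)^{j/2}$. The probability that all four orderings fail for some $X$ is at most
$$\sum_{1\le j\le\xi q}\Big(\frac{eq}j\Big)^j16^j\Big(\frac{2jD}q\Big)^{2j}\le\sum_{j\ge1}(64eD^2\xi)^j\le\sum_{j\ge1}3^{-j}<1 .$$
Exhaustive search finds four good orderings. ∎

LEMMA 3.3. *For large $q$, one can compute in time $q^{O(q)}$ a set $Z$ of at most $3^q$ maps $\mathbb Z_q\to\mathbb Z_q$, such that for every map $f:\mathbb Z_q\to\mathbb Z_q$, some $z\in Z$ makes $f+z$ a permutation.*

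*Proof.* Each $f$ is served by a fraction $q!/q^q\ge e^{-q}$ of all maps $z$. Repeatedly pick the $z$ that serves the most remaining $f$. After $3^q$ picks, at most $q^q(1-e^{-q})^{3^q}<1$ remain. ∎

## 4 Reduction from satisfiability

THEOREM 4.1. *For every $\delta\in(0,1)$ and integer $\omega\ge3$ there are $k_0$ and $\epsilon_0>0$ with the following property. Let $k\ge k_0$, let $\epsilon\le\epsilon_0$ with $1/\epsilon$ an integer, and let $\Phi$ be an $\omega$-CNF formula, without repeated clauses, on at most $(2-\delta)(k/\epsilon)\log k$ variables. In deterministic time $k^{\delta k/\epsilon}(k/\epsilon)^{O(1)}$ one can list at most $k^{\delta k/\epsilon}$ pairs $(P,R)$, each of encoding length $(k/\epsilon)^{O(1)}$, such that:*

- *if $\Phi$ is satisfiable, then $\mathrm{opt}_k(P)\le R$ for some pair;*
- *otherwise, $\mathrm{opt}_k(P)>(1+\epsilon)R$ for every pair.*

*The hidden constants depend only on $\delta$ and $\omega$.*

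We describe the construction, and then prove the theorem through three claims.

**Parameters.** Take $\eta\le\delta/28$ as in Section 2, and define in order
$$r=(108/\eta^3)^2,\quad L=r/\xi,\quad \ell=L/\eta,\quad \kappa=\frac{\eta\epsilon}{\ell U}=\frac{\eta^2}{3\ell},\quad w=\max\{r,\omega\},$$
$$V=5wU,\quad W=\ell V+3U/\kappa,\quad H=\lceil4(W/\epsilon)^2\rceil,\quad B=(w+1)H/\eta .$$
The quantities $U,V,W$ are constant multiples of $\epsilon$. The others are constants depending only on $\eta$ and $\omega$. Note that $w\ge5/\eta$ and $W-3U\ge V$. We take $k$ large and $\epsilon$ small in terms of these constants, with no relation between $k$ and $\epsilon$.

Let $q=\lfloor k/((1+\eta)B)\rfloor$, and let $M$ be the largest power of two not exceeding $q^{(1-\eta)B}$. Compute the objects of Section 3.

**Rounds and owners.** Each stage $i$ has $q$ *rounds* $t=(i,\nu)$, with $\nu\in\mathbb Z_q$. We write $K_t=K_i$. For large $k$ we have $(1-3\eta)k\log k\le q\log M\le k\log k$, and so
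$$mq\log M\ge(2-28\eta)(k/\epsilon)\log k .$$
After adding unused variables, we can therefore divide the variables of $\Phi$ into blocks of size $\log M$, one block per round. (Such grouping is usual in SETH reductions; see [LMS].) An assignment is then a choice of a value $s_t\in\mathbb Z_M$ for every round $t$. A pair $(t,s)$ is called a *fact*.

We produce one instance for each way of guessing

- a shift $z_{i,j}\in Z$ for every stage $i$ and every $j\in[B]$, and
- a sum $\psi_{i,Q}\in\mathbb Z_M$ for every stage $i$ and every check $Q$.

Fix such a guess. The workers are the $Bq$ elements of $[B]\times\mathbb Z_q$. The *owners* of a fact $(t,s)$, where $t=(i,\nu)$, are the $B$ workers
$$O(t,s)=\{(j,\ \chi_j(s)+z_{i,j}(\nu)) : j\in[B]\}.$$
Shifting preserves the property in Lemma 3.1. So for each $t$, a set of at most $LB$ workers contains $O(t,s)$ for at most $\ell$ values $s$.

The other $k-Bq\ge(w+1)Hq$ indices are helpers. Form disjoint *pools* $0,\dots,w$ of $Hq$ helpers each, and leave the rest idle. Assign to each round $t$ a helper $h_j(t)$ in each pool $j$, so that no helper gets more than $\lceil m/H\rceil$ rounds.

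**Intended vectors.** The space $E$ has an orthonormal basis with three kinds of vectors:

- a vector $e_t$ for each round, which *belongs to* every worker;
- a vector $g_{t,s,j}$ for each fact $(t,s)$ and pool $j$, which belongs only to $h_j(t)$;
- a spare vector $e_*$, which belongs to no index.

The *intended vectors* for an assignment $(s_t)$ are
$$u_a=\sum_{t:\ a\in O(t,s_t)}K_te_t\quad\text{for a worker }a,\qquad u_h=\sum_{(t,j):\ h_j(t)=h}Wg_{t,s_t,j}\quad\text{for a helper }h .$$

**Tests.** We write $[x;\ a:\theta_a,\ b:\theta_b,\dots]$ for the test with direction $x/\|x\|$, the listed thresholds divided by $\|x\|$, and all other thresholds infinite. Nearly passing it means that $\langle x,u_a\rangle\ge\theta_a-\|x\|\sigma(u_a)$ for some listed $a$. We include the following tests.

(T1) For each index $a$ and basis vector $f$ not belonging to $a$, the tests $[f;\ a:0]$ and $[-f;\ a:0]$.

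(T2) For each worker $a$ and each set $T$ of $r$ rounds of one stage $i$, the test $[-\sum_{t\in T}e_t;\ a:-K_i]$.

(T3) For each round $t$ and each set $A$ of at most $LB$ workers, the test
$$\Big[\,e_t+\kappa\sum_{s:\ O(t,s)\subseteq A}g_{t,s,0}\ ;\quad h_0(t):\kappa W,\quad a:K_t\text{ for every worker }a\notin A\,\Big].$$

The remaining tests come from one gadget. Let $g_1,\dots,g_v$, with $0\le v\le w$, be basis vectors belonging to distinct helpers $a_1,\dots,a_v$. Let $b$ be a further index, and let $y$ be a unit vector in the span of the basis vectors belonging to $b$. The *implication*
$$g_1,\dots,g_v\ \Rightarrow\ \langle y,u_b\rangle\ge\theta$$
consists of the tests $[-y;\ a_j:0]$ for $j\le v$, together with the main test
$$\Big[\,y-\frac1w\sum_jg_j\ ;\quad a_1:0,\ \dots,\ a_v:0,\ \ b:\theta\,\Big].$$
The implication $g_1,\dots,g_v\Rightarrow\bot$ is defined in the same way, with $y=e_*$ and with $b$ omitted.

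(T4) For each fact $(t,s)$ and $1\le j\le w$, the implication $g_{t,s,0}\Rightarrow\langle g_{t,s,j},u_{h_j(t)}\rangle\ge W$.

A *rule* whose premises are the facts $(t_1,s_1),\dots,(t_v,s_v)$ is an implication with $g_j=g_{t_j,s_j,j}$. Its helpers lie in different pools, none of them pool 0. We include four kinds of rules.

(R1) Two facts, on different rounds of one stage, whose owner sets intersect imply $\bot$.

(R2) For each stage $i$ and check $Q$, regard $Q$ as a set of rounds of stage $i$. For all values $(s_t)_{t\in Q}$ with sum $\psi_{i,Q}$, and each $t'\in Q$, the facts $(t,s_t)$ with $t\in Q\setminus\{t'\}$ imply $\langle g_{t',s_{t'},0},u_{h_0(t')}\rangle\ge W$.

(R3) Any $r$ facts $(t_j,s_j)$ from distinct stages, with a common owner $a$, imply
$$\Big\langle r^{-1/2}\sum_je_{t_j},\ u_a\Big\rangle\ge r^{-1/2}\sum_jK_{t_j}.$$

(R4) For each clause of $\Phi$, consider the at most $\omega$ rounds that hold its variables. Any choice of one fact on each of these rounds that falsifies the clause implies $\bot$.

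CLAIM 4.1. *If $\Phi$ is satisfiable, then for some guess there are vectors of squared norm at most $S$ that pass every test.*

*Proof.* Let $(s_t)$ satisfy $\Phi$. Guess the true sums $\psi_{i,Q}$. By Lemma 3.3, we can also guess shifts for which every map $\nu\mapsto\chi_j(s_{(i,\nu)})+z_{i,j}(\nu)$ is a permutation. Then in each stage the sets $O(t,s_t)$ partition the workers.

Take the intended vectors. A worker has squared norm exactly $S$. A helper has squared norm at most
$$(m/H+1)W^2\le\epsilon/2+W^2\le\epsilon\le S .$$

The tests (T1) are passed. So are the tests (T2), since a worker owns one round per stage. In (T3), if $O(t,s_t)\subseteq A$ then $h_0(t)$ passes, and otherwise an owner outside $A$ passes.

Consider an implication. Its tests $[-y;a_j:0]$ hold with equality. Its main test is passed by $a_j$ if $\langle g_j,u_{a_j}\rangle=0$, and by $b$ if the conclusion is true. So we need only consider implications whose premises all agree with $(s_t)$. There are none of type (R1) or (R4), and those of type (T4), (R2) and (R3) have true conclusions. ∎

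For the converse, fix any guess, and any vectors $u_1,\dots,u_k$ that nearly pass every test. By (T1) and Lemma 2.3,
$$|\langle f,u_a\rangle|\le U\quad\text{whenever the basis vector $f$ does not belong to $a$.} \tag{4.1}$$
Call a fact $(t,s)$ *recorded* if $\langle g_{t,s,0},u_{h_0(t)}\rangle\ge V$. A round may have several recorded facts.

CLAIM 4.2. *If all premises of a rule are recorded, then its conclusion is not $\bot$. If that conclusion is $\langle y,u_b\rangle\ge\theta$, then $\langle y,u_b\rangle\ge\theta-3U$.*

*Proof.* First consider any implication with $\langle g_j,u_{a_j}\rangle\ge V$ for all $j$. Let $x=y-\frac1w\sum_jg_j$, so that $\|x\|\le2$. The test $[-y;a_j:0]$ gives $\langle y,u_{a_j}\rangle\le U$. Together with (4.1), this yields
$$\langle x,u_{a_j}\rangle\le U+U-V/w=-3U<-\|x\|\sigma(u_{a_j}).$$
Hence no $a_j$ nearly passes the main test. So $b$ is present, and $\langle x,u_b\rangle\ge\theta-2U$. By (4.1), $\langle y,u_b\rangle\ge\theta-3U$.

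Applying this to (T4) shows that a recorded fact has $\langle g_{t,s,j},u_{h_j(t)}\rangle\ge W-3U\ge V$ for $1\le j\le w$. We can then apply it to the rule. ∎

CLAIM 4.3. *Every round has a recorded fact.*

*Proof.* We use induction on the stage $i$. Suppose that every round $t$ of an earlier stage has a recorded fact, and choose one such fact $(t,s_t)$.

*The workers have small slack.* By (R1), the $q$ chosen owner sets of an earlier stage are disjoint. Each has size $B$, so they partition the workers. Fix a worker $a$. For each stage $j<i$, let $t_j$ be the round that $a$ owns, and let $d_j=K_j-\langle e_{t_j},u_a\rangle$.

By (R3) and Claim 4.2, any $r$ of the numbers $d_j$ sum to at most $3U\sqrt r$. So fewer than $r$ of them exceed $3U/\sqrt r$. For each of the others,
$$\langle e_{t_j},u_a\rangle^2\ge K_j^2-2K_jd_j\ge K_j^2-6U^2/\sqrt r .$$
The choice of $r$ gives $6mU^2/\sqrt r\le\eta\epsilon$, and $rU^2\le\eta\epsilon$ for small $\epsilon$. Hence
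$$\|u_a\|^2\ge\sum_{j<i}K_j^2-\frac{6mU^2}{\sqrt r}-rU^2\ge\sum_{j<i}K_j^2-2\eta\epsilon .$$
At the first stage this inequality is trivial. By (2.2), every worker has $\sigma(u_a)\le(1-3\eta)K_i$.

*Most rounds of stage $i$ have a recorded fact.* For a round $t$ of this stage, let $A_t$ be the set of workers with $\langle e_t,u_a\rangle\ge\eta\epsilon$. By (T2), for any worker $a$ and any $r$ rounds of the stage, the coordinates $\langle e_t,u_a\rangle$ sum to at most
$$K_i+\sqrt r\,U\le2\sqrt r\,U<r\eta\epsilon .$$
So each worker lies in fewer than $r$ of the sets $A_t$. It follows that at most $rBq/(LB)=\xi q$ rounds have $|A_t|>LB$.

Let $t$ be a round with $|A_t|\le LB$, and consider (T3) with $A=A_t$. The sum in its vector $x$ has at most $\ell$ terms, so $\|x\|\le\sqrt{1+\kappa^2\ell}\le1+\eta$. For a worker $a\notin A_t$, (4.1) gives
$$\langle x,u_a\rangle<\eta\epsilon+\kappa\ell U=2\eta\epsilon\le2\eta K_i .$$
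On the other hand,
$$K_i-\|x\|\sigma(u_a)\ge K_i-(1+\eta)(1-3\eta)K_i\ge2\eta K_i .$$
Thus no worker nearly passes this test, and the helper $h=h_0(t)$ must do so. This means that $\langle x,u_h\rangle\ge\kappa W-2U$. Since $\langle e_t,u_h\rangle\le U$, we obtain
$$\sum_{s:\ O(t,s)\subseteq A_t}\langle g_{t,s,0},u_h\rangle\ge W-3U/\kappa=\ell V .$$
The sum is positive and has at most $\ell$ terms, so some term is at least $V$. The corresponding fact is recorded.

*All rounds of stage $i$ have a recorded fact.* Let $X$ be the set of rounds of the stage that have none. We have shown that $|X|\le\xi q$. If $X$ is nonempty, then by Lemma 3.2 some check $Q$ meets it in a single round $t'$. Choose a recorded fact on each other round of $Q$, and let $s'$ complete their values to the sum $\psi_{i,Q}$. By (R2), Claim 4.2 and $W-3U\ge V$, the fact $(t',s')$ is recorded. This contradicts $t'\in X$. ∎

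*Proof of Theorem 4.1.* Every test has at most $\max\{LB,w\}+1$ exceptional thresholds, and its finite thresholds are $O(\epsilon)$. So for a constant $\Lambda$ depending only on $\eta$ and $\omega$, all tests are $\Lambda$-simple and $S\le\Lambda\epsilon$. Since $M\le k^B$, both $\dim E$ and the number of tests are $(k/\epsilon)^{O(1)}$. For each guess, output the pair $(P,R)$ of Lemma 2.2.

For large $k$, the number of guesses is at most
$$3^{qBm}M^{\eta qm}\le3^{2k/\epsilon}\,k^{2\eta k/\epsilon}\le k^{3\eta k/\epsilon}.$$
The constructions of Section 3 take time $k^{O(k)}$, which is at most $k^{\eta k/\epsilon}$ for small $\epsilon$. This proves the bounds on size and time.

If $\Phi$ is satisfiable, then Claim 4.1 and Lemma 2.2(i) give a pair with $\mathrm{opt}_k(P)\le R$. Conversely, suppose that some pair has $\mathrm{opt}_k(P)\le(1+\epsilon)R$. By Lemma 2.2(ii), some vectors nearly pass all its tests. By Claim 4.3, we can choose a recorded fact $(t,s_t)$ for every round. By (R4) and Claim 4.2, the assignment $(s_t)$ falsifies no clause. ∎

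## 5 Lower bound for k-center

THEOREM 5.1. *Assume SETH. For every $\delta\in(0,1)$ there are $k_0$ and $\epsilon_0>0$ such that no algorithm approximates $k$-center within $1+\epsilon$ in time $k^{(2-\delta)k/\epsilon}\,\mathrm{poly}$, in either of the following settings:*

*(a) $k\ge k_0$ is fixed, and $\epsilon$ is part of the input;*

*(b) $\epsilon\le\epsilon_0$ is fixed, and $k$ is part of the input.*

*The polynomial, including its degree, may depend on the fixed parameter.*

*Proof.* In (b) we may assume that $1/\epsilon$ is an integer. Indeed, for small $\epsilon$, an algorithm for $\epsilon$ and $\delta$ is also one for $1/\lfloor1/\epsilon\rfloor$ and $\delta/2$.

By SETH, choose $\omega$ so that $\omega$-SAT on $N$ variables cannot be decided in time $O(2^{(1-\delta/7)N})$. Take $k_0$ and $\epsilon_0$ from Theorem 4.1, applied with $\delta/3$ and $\omega$. Suppose that the algorithm exists, and let $\Phi$ have $N$ variables, with $N$ large.

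Write $Y=(k/\epsilon)\log k$. Choose the free parameter, which is $1/\epsilon$ in (a) and $k$ in (b), to be the least integer for which $(2-\delta/3)Y\ge N$. Then $(2-\delta/3)Y=(1+o(1))N$. Run the algorithm on each pair from Theorem 4.1, and accept if some estimate is at most $(1+\epsilon)R$. This decides whether $\Phi$ is satisfiable, in time
$$2^{\delta Y/3}\,2^{(2-\delta)Y}\,N^{O(1)}\le2^{(1-\delta/6+o(1))N},$$
contrary to the choice of $\omega$. ∎

COROLLARY 5.1. *Theorem 5.1 also holds for inputs restricted to $d\le C\epsilon^{-2}\log n$, where $C$ depends only on $\delta$.*

*Proof.* By duality, the squared radius of the smallest ball containing a finite set $T$ is the maximum of $\frac12\sum_{p,p'\in T}\lambda_p\lambda_{p'}\|p-p'\|^2$ over probability vectors $\lambda$. So a map that multiplies every pairwise distance in $P$ by a factor in $[1,1+\zeta]$ multiplies $\mathrm{opt}_k(P)$ by such a factor. A map of this kind into $O(\zeta^{-2}\log n)$ dimensions can be computed deterministically, in time polynomial in the input length and $1/\zeta$ [EIO].

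Given an unrestricted instance with accuracy $\epsilon\le1$, apply this map with $\zeta=\delta\epsilon/8$. Then run the supposed algorithm with accuracy $(1-\delta/4)\epsilon$. The result is an approximation within $1+\epsilon$. The constant in its exponent is $(2-\delta)/(1-\delta/4)\le2-\delta/2$, contradicting Theorem 5.1 for $\delta/2$. ∎

## 6 Conclusions

For fixed $k$, let $c_k$ be the infimum of the constants $c$ for which $k$-center can be approximated within $1+\epsilon$ in time $k^{ck/\epsilon}\,\mathrm{poly}$. Define $c'_\epsilon$ in the same way for fixed $\epsilon$. The algorithm of [BHI, BC1] gives $c_k\le2$ and $c'_\epsilon\le2+\epsilon$. Together with Theorem 5.1, this shows that under SETH,
$$\lim_{k\to\infty}c_k=\lim_{\epsilon\to0}c'_\epsilon=2 .$$
In these limits, neither the optimal core-sets of [BC2] nor any other method improves the leading term of the exponent. The reduction is deterministic, so the same holds for randomized algorithms under the randomized form of SETH.

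The thresholds $k_0$ and $\epsilon_0$ depend on the clause width supplied by SETH, and we have not tried to optimize them. The construction needs many helpers, so it says nothing about small $k$. In particular, it does not determine $c_2$.
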